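# Suboptimality of Denoising in the Barron Geometry: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dogariu and Bruna showed that diffusion models with shallow drifts can be very inefficient on data generated by a narrow residual network. Representing the drifts exactly can require exponential Barron energy, and approximating them to error $\varepsilon$ can require width $d^{\Omega(\varepsilon^{-4/5})}$. We give a short, self-contained proof of both statements using different hard instances. The first acts on a single coordinate and is analyzed with Taylor's formula. The second is invariant under signed permutations, so its Hermite matrices consist of many identical blocks. The argument also improves the width bound to $d^{\Omega(\varepsilon^{-4/3})}$, for both ReLU and $\tanh$ teachers.

## 1 Introduction

A flow-based generative model carries the standard Gaussian $\gamma_d$ to a target $\pi$ along an ODE $\dot X_t=v_t(X_t)$. When the drifts are two-layer networks, the size of the model can be measured by the accumulated Barron norm $\int_0^1\|v_t\|_{\mathcal B_\phi}dt$. Dogariu and Bruna [5] call its least possible value the Barron transport distance $D_{\mathcal B_\phi}(\gamma_d,\pi)$.

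Diffusion models use one particular family of drifts $v_t^\pi$, obtained by reversing the Ornstein–Uhlenbeck (OU) process. The main theorem of [5] says that this choice can be far from optimal. Its proof occupies two long appendix sections [5, A.7–A.8]. The theorem asserts that bad targets exist, and we show that suitably chosen targets need very little analysis.

### 1.1 Main results

**Theorem 1 (Inefficiency of denoising, informal).** *There are ResNets of depth $\Theta(d)$, width $O(1)$ and bounded weights whose Gaussian pushforwards $\pi$ satisfy $D_{\mathcal B_\phi}(\gamma_d,\pi)\lesssim d$ and behave as follows.*

- **(Theorem 2).** *For one of them, built from a smoothed copy of $\phi=\mathrm{ReLU}^3$, every $v_t^\pi$ has finite Barron norm, yet $\int_0^1\|v_t^\pi\|_{\mathcal B_\phi}dt\gtrsim e^d$.*
- **(Theorem 3 and Corollary 1).** *For another, with $\phi=\mathrm{ReLU}$, let $\varepsilon$ be small and $d\ge d_0(\varepsilon)$. Any drifts $\hat v_t$ with integrated squared error at most $\varepsilon^2$ along the denoising path satisfy $\int_0^1\|\hat v_t\|_{\mathcal B_\phi}dt\gtrsim d^{\Omega(\varepsilon^{-4/3})}$. Their largest width obeys the same bound.*

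This is [5, Theorem 1], with the exponent $4/5$ raised to $4/3$. We recover all of its formal versions [5, Theorems 3 and 4, Corollary 1], together with the accompanying claims about $\tanh$ and early stopping. The feature learning comparison [5, Theorem 2] is a separate result and is not treated here.

We know of no earlier proof other than that of [5], and we use none of its lemmas. The two proofs compare as follows.

| Step | In [5] | Here |
|---|---|---|
| Scores are Barron | Cylindrical Schwartz algebra, Radon inversion, designed tails | Taylor's formula on the line |
| Exponential energy | Stability of third derivatives under the OU flow | The log-density at one point |
| Large Hermite rank | Branching lemma, crossing counts, Hermite asymptotics | Identical blocks and the series of $\arcsin$ |
| Positive OU times | Averaging operator with a second-order estimate | Triangle inequality |

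**Remark 1.** The informal statement in [5] phrases $D_{\mathcal B_\phi}\lesssim d$ for all such ResNets. Its formal statements claim this for the hard instances, and so do ours. Some restriction is necessary. The block $x\mapsto x-\mathrm{ReLU}(x_1)e_1$ puts mass on a hyperplane, whereas ReLU flows of finite cost are bi-Lipschitz.

### 1.2 Related work

**Denoising in the Barron geometry.** Several devices below come from [5]:

- the spline bump, and the third derivative as an obstruction for $\mathrm{ReLU}^3$;
- triangular shears and the formula for their scores;
- the compress–translate–expand flow;
- the passage from width to Barron norm, and from fixed times to integrals.

The sampling argument relating width to norm is Maurey's [10, 1].

**Depth separation.** Bruna [3] bounds width through the ranks of flattened Hermite tensors, and Lemma 2 belongs to this method. Daniely [4] splits the input into two halves and expands each neuron by bidegree. We do the same, with signed permutations in place of his rotations, which allows targets that a narrow ReLU network computes exactly. Targets of inner-product type also appear in [8, 11]. Iterating one map of the line is the mechanism of Telgarsky [14].

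Radial targets under the Gaussian are treated in [2], under a bound on the ridge profiles which, according to [15], has since been removed. Zhu and Ren [15] handle arbitrary profiles on a cube by a rank test on pairs of coordinates. These works concern a fixed function. For scores, the obstruction must also survive a dimension-free amount of noise.

**Symmetry and threshold functions.** Bounding a singular value through a multiplicity forced by symmetry is a standard trick [12, 7]. The arcsine computation in Lemma 3 follows the classical calculation of the Fourier weights of majority [9, Chapter 5].

### 1.3 Statement of AI usage

This note, including its proofs, was written by an AI system. It has not been refereed or formally verified.

## 2 Preliminaries

Implied constants are universal unless a dependence is indicated. Unlabeled norms of scalar functions are Gaussian $L^2$ norms.

### 2.1 Barron spaces and ResNets

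An activation $\phi$ is *admissible* if it is continuous and either bounded or positively $s$-homogeneous with $s>0$. In these two cases put $w(a,b)=1+|a|+|b|$ and $w(a,b)=(|a|+|b|)^s$, respectively. For $v:\mathbb R^d\to\mathbb R^d$, let
$$\|v\|_{\mathcal B_\phi}=\inf\Big\{\int w\,d|\mu| \;:\; v(x)=\int\phi(\langle a,x\rangle+b)\,d\mu(a,b)\ \text{ for all }x\Big\},$$
where $\mu$ ranges over $\mathbb R^d$-valued measures.

The distance $D_{\mathcal B_\phi}(\gamma_d,\pi)$ is the infimum of $\int_0^1\|v_t\|_{\mathcal B_\phi}dt$ over solutions of the continuity equation joining $\gamma_d$ to $\pi$. This cost is unchanged by rescaling time. Any finite concatenation of Lipschitz flows taking $\gamma_d$ to $\pi$ therefore gives an upper bound.

A *ResNet* of depth $L$ and width $m$ is a composition of $L$ blocks $x\mapsto x+\sum_{j\le m}\mu_j\phi(\langle a_j,x\rangle+b_j)$.

As in [5], $\mathcal R_m$ denotes the sums of at most $m$ ridge functions $f_j(\langle\theta_j,\cdot\rangle)$, with $|\theta_j|=1$ and arbitrary $f_j\in L^2(\gamma_1)$. The *width* of a vector field is the least $m$ such that all its coordinates lie in $\mathcal R_m$. A two-layer network with $m$ neurons has width at most $m$.

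### 2.2 Reverse OU transport

For independent standard Gaussian vectors $Z,Z'$, write
$$Z_\tau=e^{-\tau}Z+\sqrt{1-e^{-2\tau}}\,Z',\qquad P_\tau f(z)=\mathbb E[f(Z_\tau)\mid Z=z].$$
If $\pi=f\gamma_d$, the OU marginals and their scores are
$$\rho_\tau=(P_\tau f)\gamma_d,\qquad b_\tau=\nabla\log P_\tau f,\qquad s_\tau=\nabla\log\rho_\tau=b_\tau-\mathrm{Id}.$$
The denoising drifts are $v_t^\pi=t^{-1}b_{-\log t}$. For any other drifts $\hat v_t=t^{-1}\hat b_{-\log t}$, a change of variables gives
$$\begin{aligned}\int_0^1\|\hat v_t\|_{\mathcal B_\phi}dt&=\int_0^\infty\|\hat b_\tau\|_{\mathcal B_\phi}d\tau,\\ \int_0^1\|\hat v_t-v_t^\pi\|^2_{L^2(\rho_{-\log t})}dt&=\int_0^\infty e^\tau\|\hat b_\tau-b_\tau\|^2_{L^2(\rho_\tau)}d\tau.\end{aligned}$$
It thus suffices to work in OU time. We write $\mathcal E_{\mathcal B_\phi}(\pi)=\int_0^\infty\|b_\tau\|_{\mathcal B_\phi}d\tau$.

### 2.3 Classical tools

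**Hermite polynomials.** The products $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$ of normalized Hermite polynomials form an orthonormal basis of $L^2(\gamma_n)$. They satisfy $h_p(-t)=(-1)^ph_p(t)$ and $P_\tau h_\alpha=e^{-|\alpha|\tau}h_\alpha$. If $|a|=1$, then $h_p(\langle a,\cdot\rangle)$ lies in the span of the $h_\alpha$ with $|\alpha|=p$.

**Eckart–Young theorem [6].** If $\operatorname{rank}B\le m$, then
$$\|A-B\|_F^2\ge\sum_{j>m}\sigma_j(A)^2\ge\|A\|_F^2-m\|A\|_{\rm op}^2. \tag{1}$$

**Sheppard's formula [13].** Standard normals that are jointly Gaussian with correlation $r$ have signs with correlation $\frac2\pi\arcsin r$. Let $(\xi_i,\xi_i')$ be i.i.d. centered pairs with finite positive variances and correlation $r$. The central limit theorem then gives
$$\lim_{n\to\infty}\mathbb E\Big[\operatorname{sgn}\Big(\sum_{i\le n}\xi_i\Big)\operatorname{sgn}\Big(\sum_{i\le n}\xi_i'\Big)\Big]=\frac2\pi\arcsin r. \tag{2}$$

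## 3 Lower Bounds for Generative Paths

### 3.1 Intuition: a spike and a threshold

Repeating a fixed contraction $\Theta(d)$ times creates a density spike of height $e^d$. The OU flow lowers the logarithm of this height by $d/2$ within time $e^{-d}$. Such a fast change forces large derivatives of the score.

For approximation, we use a threshold function of two vectors which is unchanged when both undergo the same signed permutation. This symmetry keeps it at distance $\gtrsim K^{-1/4}$ from all sums of $d^K$ ridge functions. Noise of duration $\tau$ moves it by only $O(\tau^{1/4})$, so the gap remains until $\tau\asymp1/K$.

The supporting lemmas are proved in Appendix A.

### 3.2 An iterated contraction: the representation lower bound

**Theorem 2 (Representation lower bound).** *Let $\phi(t)=\max\{0,t\}^3$ and $\tilde\phi=\phi*\eta$, where $\eta$ is a smooth even probability density supported in $[-\frac14,\frac14]$. For every $d\ge1$ there is a ResNet $T$ with activation $\tilde\phi$, depth $\Theta(d)$, width $10$ and bounded weights such that $\pi=T_\#\gamma_d$ satisfies*
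$$\mathcal E_{\mathcal B_\phi}(\pi)\gtrsim e^d,\qquad D_{\mathcal B_\phi}(\gamma_d,\pi)\lesssim d,\qquad s_\tau,b_\tau\in\mathcal B_\phi\quad(\forall\tau\ge0).$$
*The constants depend only on $\eta$.*

*Proof.* The function $B(t)=\frac16\sum_{j=0}^4(-1)^j\binom4j\tilde\phi(t+2-j)$ is the convolution of $\eta$ with the cubic B-spline. That spline is even, is supported on $[-2,2]$, and has negative derivative on $(0,2)$. Hence, for a small fixed $a>0$,
$$\omega(t)=a\,[B(t-1)-B(t+1)]$$
is smooth, odd and supported in $[-4,4]$, with $|\omega'|\le\frac12$ and $\kappa:=\omega'(0)>0$. Set
$$L=\lceil d/\kappa\rceil,\qquad\Phi=(\mathrm{Id}-\omega)^{\circ L},\qquad T(x)=(\Phi(x_1),x_2,\dots,x_d).$$

The map $\Phi$ is an odd diffeomorphism equal to the identity outside $[-4,4]$. It satisfies $2^{-L}\le\Phi'\le2^L$ and $\Phi'(0)=(1-\kappa)^L\le e^{-d}$. We have $\pi=f(x_1)\gamma_d$, where
$$\log f(\Phi(x))=\tfrac12\big(\Phi(x)^2-x^2\big)-\log\Phi'(x).$$
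So $f$ is smooth, even and equal to $1$ outside $[-4,4]$, with $\log f(0)\ge d$ and $|\log f|\le8+L\lesssim d$. Lemma 1 now gives the first and third claims.

Each block is the endpoint of the path $\mathrm{Id}-t\omega$, $t\in[0,1]$. Its velocity $-\omega\circ(\mathrm{Id}-t\omega)^{-1}$ is smooth in $(t,x)$ and supported in $[-4,4]$, so it has Barron norm $O(1)$ by (5). Running this flow $L$ times proves the second claim. ∎

### 3.3 A symmetric threshold: the approximation lower bound

Let $d\ge4$ and $n=\lfloor d/2\rfloor-1$. Write points of $\mathbb R^d$ as $(z,u)$ with $u\in\mathbb R$. The vector $z$ consists of $x,y\in\mathbb R^n$, a scalar $z_0$, and one unused coordinate if $d$ is odd. Define
$$g(s,t)=|s+t|-|s-t|,\qquad\chi(t)=\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t-1)-1.$$
Thus $g$ is $2$-Lipschitz and odd in each argument, and $\chi$ clips its input to $[-1,1]$. Our instance is $\pi=T_\#\gamma_d$, where
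$$S=\sum_{i=1}^ng(x_i,y_i),\qquad\Psi(z)=\chi(z_0+S),\qquad T(z,u)=(z,u+\Psi(z)). \tag{3}$$

**Theorem 3 (Approximation lower bound).** *The map (3) is a ReLU ResNet of depth $2n+1$ and width $4$ with parameters in $\{0,\pm1\}$, and $D_{\mathcal B_{\rm ReLU}}(\gamma_d,\pi)\lesssim\log d$.*

*Moreover, there is a universal $c>0$ with the following property. Let $K\ge1$, $d\ge d_0(K)$ and $0\le\tau\le c/K$. If a vector field $\hat s$ satisfies*
$$\|s_\tau-\hat s\|_{L^2(\rho_\tau)}\le cK^{-1/4},$$
*then its width exceeds $d^K$, and $\|\hat s\|_{\mathcal B_\phi}\gtrsim_\phi d^K$ for every admissible $\phi$. The same is true for $b_\tau$.*

*Proof.* **The teacher.** The first $n$ blocks add the terms $g(x_i,y_i)$ to $z_0$. The next adds $\chi(z_0)$ to $u$, and the last $n$ undo the first $n$.

To obtain a cheap flow, run $\dot z_0=-z_0$ for time $\log n$, then $\dot z_0=S/n$ for time $1$, then $\dot z_0=z_0$ for time $\log n$. This replaces $z_0$ by $z_0+S$. Now run $\dot u=\chi(z_0)$ for time $1$ and reverse the first three stages. Every drift used has Barron norm $O(1)$, so the cost is $O(\log d)$.

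**Width.** Put $H(x,y)=\operatorname{sgn}S$ and $\Delta_H(\tau)=\|H(Z_\tau)-H(Z)\|_{L^2}$. By the central limit theorem $|S|\to\infty$ in probability, so $\|\Psi-H\|\to0$ as $d\to\infty$.

Fix $a\in(0,1]$. By Lemma 3, for large $d$ and all $\tau\le a/K$,
$$\operatorname{dist}(H,\mathcal R_{d^{3K}})\ge c_1K^{-1/4},\qquad\Delta_H(\tau)\le C_1a^{1/4}K^{-1/4},$$
with $c_1,C_1$ universal. Choose $a$ so that $e^2C_1a^{1/4}\le c_1/4$. Take $d$ so large that also $e^2\|\Psi-H\|\le c_1K^{-1/4}/4$. Lemma 4 then gives a universal $c\in(0,a]$ such that
$$\|s_\tau-F\|_{L^2(\rho_\tau)}\ge2cK^{-1/4}\qquad\text{whenever }\tau\le c/K\text{ and }F\text{ has width at most }d^{3K}, \tag{4}$$
and likewise for $b_\tau$. The width bound follows.

**Barron norm.** Apply Lemma 5 to $\hat s$ with $m=\lfloor d^{3K}\rfloor$. By (4), the resulting network is at distance at least $cK^{-1/4}$ from $\hat s$. Therefore $\|\hat s\|_{\mathcal B_\phi}\gtrsim_\phi K^{-1/4}\sqrt m\gtrsim d^K$, where we used $K\le d^{K/2}$. ∎

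**Remark 2.** Take $K=\varepsilon^{-4/3}$ with $\varepsilon\le c^{3/2}$. Then error $\varepsilon$ at any time $\tau\le c\varepsilon^{4/3}$ requires width and Barron norm $\gtrsim d^{\varepsilon^{-4/3}}$. This proves [5, Theorem 4], with a teacher independent of $\varepsilon$. The choice $K=(c/\varepsilon)^4$ gives the larger bound $d^{\Omega(\varepsilon^{-4})}$ for $\tau\lesssim\varepsilon^4$. Lemma 6 shows that an accurate sampler cannot skip these times.

**Remark 3 (Other activations).** The lower bound needs only that $g\ne0$ is Lipschitz and odd in each argument, and that $\chi:\mathbb R\to[-1,1]$ is Lipschitz with $\chi(\pm\infty)=\pm1$. For a $\tanh$ teacher, take $\chi=\tanh$ and
$$g(s,t)=\sum_{a,b=\pm1}ab\tanh(as+bt+1).$$
This is nonzero because $\partial_s\partial_tg(0,0)=4\tanh''(1)\neq0$. Each block is the time-one map of its own drift, so $D_{\mathcal B_{\tanh}}(\gamma_d,\pi)\lesssim d$. Our lower bounds are unchanged, whereas [5] obtains $d^{\Omega(\log^2(1/\varepsilon))}$ in this case.

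**Remark 4 (Lipschitz teachers).** The map (3) has Lipschitz constant of order $\sqrt d$. The teacher of [5] is $O(1)$-Lipschitz, although this is not part of the theorem. We can have this too if the teacher may depend on $K$. The function
$$\Psi_\delta=\delta\,\chi\Big(\frac{z_0+S}{\delta\sqrt n}\Big)$$
is $3$-Lipschitz, and $\|\Psi_\delta-\delta H\|\lesssim\delta^{3/2}$ for large $d$ by the central limit theorem. Let $\delta$ be a small multiple of $K^{-1/2}$ and apply Lemma 4 to $\Psi_\delta$ and $\delta H$. This gives (4) with $K^{-3/4}$ in place of $K^{-1/4}$ and a smaller $c$, which is the rate of [5].

**Corollary 1 (Integrated lower bound).** *Let $\tau_*>0$, $0<\varepsilon<\varepsilon_0(\tau_*)$ and $d\ge d_0(\varepsilon)$. For the instance (3), suppose a measurable family $(\hat s_\tau)$ of widths $m(\tau)$ satisfies $\int_0^{\tau_*}\|s_\tau-\hat s_\tau\|^2_{L^2(\rho_\tau)}d\tau\le\varepsilon^2$. Then, for a universal $c'>0$ and every admissible $\phi$,*
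$$\operatorname*{ess\,sup}_{\tau\le\tau_*}m(\tau)\ge d^{c'\varepsilon^{-4/3}},\qquad\int_0^{\tau_*}\|\hat s_\tau\|_{\mathcal B_\phi}^p\,d\tau\gtrsim_\phi d^{c'p\,\varepsilon^{-4/3}}\quad(p=1,2).$$
*The same is true for $b_\tau$.*

*Proof.* Define $K$ by $2\varepsilon^2=c^3K^{-3/2}$. For small $\varepsilon$ we have $K\ge1$ and $c/K\le\tau_*$. By Markov's inequality, the error exceeds $cK^{-1/4}$ on a set of times of measure at most $c/(2K)$. Theorem 3 therefore applies on at least half of $[0,c/K]$. Integrate over that set and use $K\le d^{K/2}$. ∎

## 4 Outlook

The instance in Theorem 2 is essentially one-dimensional. Its exponential gap comes from depth and from the control that $\mathcal B_{\mathrm{ReLU}^3}$ gives on third derivatives. Theorem 3 does rely on high dimension, and leaves two quantitative issues open.

**Question 1 (Best exponent).** How large can the power of $1/\varepsilon$ in Corollary 1 be for a ResNet of depth $\Theta(d)$ with bounded width and weights?

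**Question 2 (Growing $K$).** Like [5], we fix the accuracy before letting $d\to\infty$. Does a version of Theorem 3, with $(d/K)^{\Omega(K)}$ in place of $d^K$, hold for $K$ up to a small multiple of $d$?

## A Proofs

### A.1 Reverse OU energy of a spike

In this subsection $\phi=\mathrm{ReLU}^3$. Every Schwartz function $q$ on $\mathbb R$ satisfies
$$\tfrac16\|q'''\|_\infty\le\|q(x_1)e_1\|_{\mathcal B_\phi}\le\tfrac16\int(1+|t|)^3|q^{(4)}(t)|\,dt. \tag{5}$$
The upper bound follows from Taylor's formula $q(x)=\frac16\int\phi(x-t)q^{(4)}(t)\,dt$. For the lower bound, note that $\phi''$ is $6$-Lipschitz. The third difference of $\phi(\langle a,\cdot\rangle+b)$ with step $he_1$ is therefore at most $6|a|^3h^3$ in absolute value. Integrate this over any representation, divide by $h^3$, and let $h\downarrow0$.

**Lemma 1 (Spikes are expensive).** *Let $f$ be a smooth even probability density with respect to $\gamma_1$, equal to $1$ outside a compact set. Suppose $|\log f|\le M$ and $\log f(0)\ge d$. Then $\pi=f(x_1)\gamma_d$ has $s_\tau,b_\tau\in\mathcal B_\phi$ for all $\tau\ge0$, and*
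$$\mathcal E_{\mathcal B_\phi}(\pi)\ge\frac{d^2e^d}{32M}.$$

*Proof.* Let $\ell_\tau=\log P_\tau f$. This function is even, $|\ell_\tau|\le M$, and $b_\tau(x)=\ell_\tau'(x_1)e_1$.

Since $f-1\in C_c^\infty$, the function $P_\tau f-1$ is Schwartz. As $P_\tau f\ge e^{-M}$, so is $\ell_\tau'$. Thus $b_\tau\in\mathcal B_\phi$ by (5). The identities $6t=(t+1)^3-2t^3+(t-1)^3$ and $t^3=\phi(t)-\phi(-t)$ show that $\mathrm{Id}\in\mathcal B_\phi$, so $s_\tau\in\mathcal B_\phi$ as well.

With $\sigma^2=1-e^{-2\tau}$, the density of $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-1}$ times that of $\gamma_1$. Hence $P_\tau f(0)\le\sigma^{-1}\le\tau^{-1/2}$ for $\tau\le\frac12$. At $\tau_0=e^{-d}$ this says $\ell_{\tau_0}(0)\le d/2$.

The OU equation reads $\partial_\tau\ell=\ell''+(\ell')^2-x\ell'$. Since $\ell_\tau'(0)=0$, we obtain
$$\frac d2\le\ell_0(0)-\ell_{\tau_0}(0)\le\int_0^{\tau_0}|\ell_\tau''(0)|\,d\tau. \tag{6}$$

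By evenness, $\ell_\tau(h)=\ell_\tau(0)+\frac{h^2}2\ell_\tau''(0)+\frac{h^4}{24}\ell_\tau^{(4)}(\xi)$ for some $\xi$. Together with (5), this gives for every $h>0$
$$|\ell_\tau''(0)|\le\frac{4M}{h^2}+\frac{h^2}2\|b_\tau\|_{\mathcal B_\phi}.$$
Insert this in (6) with $h^2=16M\tau_0/d$. The first term contributes $d/4$, so $\mathcal E_{\mathcal B_\phi}(\pi)\ge d/(2h^2)$, as claimed. ∎

### A.2 Ridge approximation of symmetric functions

For $H\in L^2(\gamma_{2n})$, let $\widehat H(\alpha,\beta)=\mathbb E[H(X,Y)h_\alpha(X)h_\beta(Y)]$. Let $O(\alpha)=\{i:\alpha_i\text{ is odd}\}$, and put
$$\Lambda_k(H)=\sum_{\alpha,\beta:\ |O(\alpha)|=k}\widehat H(\alpha,\beta)^2.$$

**Lemma 2 (Identical blocks).** *Suppose $H(Qx,Qy)=H(x,y)$ for every signed permutation matrix $Q$. Then every $G\in\mathcal R_m$ satisfies*
$$\|H-G\|^2\ge\sum_{k=0}^n\Big(1-m\big/\tbinom nk\Big)_+\Lambda_k(H).$$

*Proof.* Fix $p,q,k$. For a function $F$, let $M(F)$ be the finite matrix of coefficients $\widehat F(\alpha,\beta)$ with
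$$|\alpha|=p,\qquad|\beta|=q,\qquad|O(\alpha)|=|O(\beta)|=k.$$

A ridge function depends only on $\langle a,x\rangle$ and $\langle b,y\rangle$ for some unit vectors $a,b$. It therefore has an $L^2$ expansion $\sum_{i,j}c_{ij}h_i(\langle a,x\rangle)h_j(\langle b,y\rangle)$. Only the term $(i,j)=(p,q)$ contributes to its matrix, and that term is a product of a function of $x$ and a function of $y$. Hence $\operatorname{rank}M(G)\le m$.

Changing the signs of $x_i$ and $y_i$ shows that $\widehat H(\alpha,\beta)=0$ unless $O(\alpha)=O(\beta)$. So $M(H)$ is block diagonal, with one block for each $k$-subset of $\{1,\dots,n\}$. By permutation invariance, these blocks agree up to the order of their rows and columns. Consequently $\|M(H)\|_{\rm op}^2\le\|M(H)\|_F^2/\binom nk$, and (1) gives
$$\|M(H)-M(G)\|_F^2\ge\Big(1-m\big/\tbinom nk\Big)_+\|M(H)\|_F^2.$$

Different triples $(p,q,k)$ use disjoint sets of coefficients, and together they contain all nonzero coefficients of $H$. Sum over them and apply Parseval's identity. ∎

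**Lemma 3 (Two estimates for the threshold).** *Let $H=\operatorname{sgn}S$ with $S$ as in (3). Fix $K\ge1$ and $\tau_0\in(0,1]$. For all sufficiently large $d$:*

*(i) $\operatorname{dist}(H,\mathcal R_{d^{3K}})\gtrsim K^{-1/4}$.*

*(ii) $\Delta_H(\tau)=\|H(Z_\tau)-H(Z)\|_{L^2}$ is nondecreasing in $\tau$, and $\Delta_H(\tau_0)\asymp\tau_0^{1/4}$.*

*Proof.* (i) Since $g(-s,-t)=g(s,t)$, Lemma 2 applies to $H$. Let $\sigma_1,\dots,\sigma_n$ be independent signs of mean $r\in[0,1)$, independent of $(X,Y)$, and write $\sigma X=(\sigma_iX_i)_i$. Then
$$h_\alpha(\sigma X)=h_\alpha(X)\prod_{i\in O(\alpha)}\sigma_i,\qquad H(\sigma X,Y)=\operatorname{sgn}\sum_i\sigma_ig(X_i,Y_i).$$
By Parseval's identity and (2),
$$\sum_k\Lambda_k(H)\,r^k=\mathbb E[H(X,Y)H(\sigma X,Y)]\longrightarrow\frac2\pi\arcsin r=:\sum_k\lambda_kr^k.$$
All $\Lambda_k(H)$ lie in $[0,1]$. By dominated convergence, every coefficientwise subsequential limit has this generating function. Thus $\Lambda_k(H)\to\lambda_k$ for each $k$. The nonzero limits are
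$$\lambda_{2j+1}=\frac2\pi\,\frac{4^{-j}}{2j+1}\binom{2j}j\asymp(j+1)^{-3/2}.$$
For fixed $k>3K$ we have $d^{3K}/\binom nk\to0$. Lemma 2 and Fatou's lemma now give
$$\liminf_{d\to\infty}\operatorname{dist}(H,\mathcal R_{d^{3K}})^2\ge\sum_{k>3K}\lambda_k\asymp K^{-1/2}.$$

(ii) Monotonicity follows from $\Delta_H(\tau)^2=2\sum_{\alpha,\beta}(1-e^{-(|\alpha|+|\beta|)\tau})\widehat H(\alpha,\beta)^2$.

Let $r$ be the correlation of $g(V)$ and $g(V_{\tau_0})$, where $V\sim\gamma_2$. As $g$ is centered, $r\le e^{-\tau_0}$. As $g$ is Lipschitz, $2\|g\|^2(1-r)=\mathbb E|g(V)-g(V_{\tau_0})|^2\lesssim\tau_0$. So $1-r\asymp\tau_0$, and (2) gives
$$\Delta_H(\tau_0)^2\longrightarrow\frac4\pi\arccos r\asymp\sqrt{\tau_0}.\qquad∎$$

### A.3 Scores of a bounded shear

Let $\Psi:\mathbb R^{d-1}\to[-1,1]$ be Lipschitz, and let $\pi=\operatorname{Law}(Z,U+\Psi(Z))$ with $(Z,U)\sim\gamma_d$. Then $\rho_\tau$ is the law of $(Z_\tau,U_\tau+e^{-\tau}\Psi(Z))$. The pair $(Z,Z_\tau)$ is exchangeable and independent of $U_\tau\sim\gamma_1$, so
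$$\rho_\tau=\operatorname{Law}(Z,U+\zeta),\qquad\zeta=e^{-\tau}\Psi(Z_\tau)\in[-1,1]. \tag{7}$$

**Lemma 4 (From functions to scores).** *There is a universal $c_0>0$ such that, for every function $H(x,y)$ in $L^2(\gamma_{2n})$, every $\tau\ge0$, every $m\ge1$ and every vector field $F$ of width at most $m$,*
$$\|s_\tau-F\|_{L^2(\rho_\tau)}\ge c_0e^{-\tau}\Big(\operatorname{dist}(H,\mathcal R_m)-e^2\|\Psi-H\|-e^2\Delta_H(\tau)\Big).$$
*The same is true for $b_\tau$.*

*Proof.* Let $R=\exp(u\zeta-\zeta^2/2)$. By (7), the density of $\rho_\tau$ and the last coordinate $\beta_\tau$ of $b_\tau$ are
$$\frac{d\rho_\tau}{d\gamma_d}(z,u)=\mathbb E[R\mid Z=z],\qquad\beta_\tau(z,u)=\frac{\mathbb E[\zeta R\mid Z=z]}{\mathbb E[R\mid Z=z]}.$$

Let $\nu$ be $\gamma_d$ conditioned on the strip $|u|\le1$. On this strip $e^{-3/2}\le R\le e^{1/2}$. Hence $\rho_\tau\ge c_0^2\nu$ for a universal $c_0$, and
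$$|\beta_\tau(z,u)-e^{-\tau}H(z)|\le e^{2-\tau}\,\mathbb E\big[|\Psi(Z_\tau)-H(Z)|\;\big|\;Z=z\big].$$
Jensen's inequality and the triangle inequality yield
$$\|\beta_\tau-e^{-\tau}H\|_{L^2(\nu)}\le e^{2-\tau}\big(\|\Psi-H\|+\Delta_H(\tau)\big). \tag{8}$$

Put $G=F_d+u$ when approximating $s_\tau$, and $G=F_d$ when approximating $b_\tau$. In both cases the error is at least $c_0\|\beta_\tau-G\|_{L^2(\nu)}$.

Freeze all coordinates other than $(x,y)$. Ridge functions restrict to ridge functions, which by Fubini's theorem are square-integrable for almost every frozen value. The constant $u$ can be absorbed into one profile. So almost every restriction of $e^\tau G$ lies in $\mathcal R_m$, and
$$\|e^{-\tau}H-G\|_{L^2(\nu)}\ge e^{-\tau}\operatorname{dist}(H,\mathcal R_m).$$
Subtracting (8) finishes the proof. ∎

**Lemma 5 (Maurey's argument).** *Let $\phi$ be admissible and $v\in\mathcal B_\phi$. For every integer $m\ge1$ there is a field $F$ of width at most $m$ with $\|v-F\|_{L^2(\rho_\tau)}\lesssim_\phi\|v\|_{\mathcal B_\phi}/\sqrt m$.*

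*Proof.* By (7), a sample $X\sim\rho_\tau$ is a standard Gaussian plus a vector of length at most $1$. Thus $|\langle a,X\rangle+b|\le(|a|+|b|)(1+|N|)$ for a standard normal $N$. For either type of activation, it follows that $\phi(\langle a,\cdot\rangle+b)/w(a,b)$ has $L^2(\rho_\tau)$ norm at most some $C_\phi$.

Take a representation $\mu$ of $v\neq 0$ with cost $A\le2\|v\|_{\mathcal B_\phi}$. Draw $(a,b)$ from $w\,d|\mu|/A$ and set
$$Y=A\,\frac{d\mu}{d|\mu|}(a,b)\,\frac{\phi(\langle a,\cdot\rangle+b)}{w(a,b)}.$$
Then $\mathbb EY=v$ and $\|Y\|_{L^2(\rho_\tau)}\le AC_\phi$. The average of $m$ independent copies of $Y$ has expected squared error at most $A^2C_\phi^2/m$, so some realization works. ∎

### A.4 Early stopping

**Lemma 6 (Cost of stopping early).** *For the instance (3), let $\tau_0\in(0,1]$ and $d\ge d_0(\tau_0)$. For all $\tau\ge\tau_0$,*
$$\mathrm{TV}(\pi,\rho_\tau)\gtrsim\sqrt{\tau_0},\qquad W_1(\pi,\rho_\tau)\gtrsim\tau_0,\qquad\min\{\mathrm{KL}(\pi\|\rho_\tau),\mathrm{KL}(\rho_\tau\|\pi)\}\gtrsim\tau_0.$$

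At $\tau_0\asymp\varepsilon^{4/3}$, these imply the early-stopping bounds stated after [5, Theorem 4].

*Proof.* Use (7), the limit $\|\Psi-H\|\to0$, and $\mathbb Ee^{i(U+t)}=e^{-1/2}e^{it}$. Uniformly in $\tau\ge0$, as $d\to\infty$,
$$\begin{aligned}\int H\sin u\,d\rho_\tau&=e^{-1/2}\sin(e^{-\tau})\langle H,P_\tau H\rangle+o(1),\\ \int\cos u\,d\rho_\tau&=e^{-1/2}\cos(e^{-\tau})+o(1).\end{aligned}$$
Here $0\le\langle H,P_\tau H\rangle=\|H\|^2-\frac12\Delta_H(\tau)^2$. Between time $0$ and any $\tau\ge\tau_0$, the first integral therefore falls by $\gtrsim\sqrt{\tau_0}$, by Lemma 3(ii). The second rises by $\gtrsim\tau_0$.

The first test function is bounded by $1$ and the second is $1$-Lipschitz, which gives the bounds on $\mathrm{TV}$ and $W_1$. Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ gives the last one. ∎
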